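# Node, Cutset and Partition Hulls in Discretized Network Flow Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The point-based reformulation of the piecewise linear integer multicommodity network flow problem has a binary variable for each value of the total flow on an arc. Its strongest bounds use the convex hull of the 0-1 solutions to the cutset equations, whereas explicit inequalities are derived from one node or one cut at a time. We determine the connected networks on which this restriction loses nothing, whatever the supplies. With unit capacities, nothing is ever lost. With capacities at most two, the hulls of the individual cuts give the full hull if and only if the network contains no subdivision of $K_4$, and parity inequalities then give an explicit description. For every capacity bound of three or more, subdivisions of doubled cycles must also be excluded. For every bound of two or more, single-node cuts can replace all cuts if and only if there are no two node-disjoint cycles. Finally, for unrestricted capacities, we determine for every network the least $r$ such that partitions of the nodes into at most $r$ parts give the full hull. This number is computable in polynomial time, and it equals the number of nodes if the network is 3-connected.

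**Keywords.** Network flow, discretization, cutset inequalities, partition inequalities, convex hull, series-parallel network.

## 1 Introduction

We study the point-based formulation introduced by Gendron and Gouveia [8] for the piecewise linear integer multicommodity network flow problem (PMFI). The data are a directed network $G=(N,A)$, integer capacities $u_a\ge 1$, integer supply vectors $d^k$, $k\in K$, each summing to zero, and non-decreasing piecewise linear costs $g_a$ with $g_a(0)=0$. The total flow on each arc must be an integer, and the binary variable $y_a^q$ indicates that it equals $q\in Q_a=\{1,\dots,u_a\}$.

Let $F_U$ and $B_U$ be the sets of arcs leaving and entering $U\subseteq N$, and let $\delta(U)=F_U\cup B_U$. The model, denoted $BP$, is:

$$\min \sum_{a\in A}\sum_{q\in Q_a} g_a(q)\,y_a^q \tag{1}$$

$$\sum_{a\in F_i}x_a^k-\sum_{a\in B_i}x_a^k=d_i^k,\quad i\in N,\ k\in K, \tag{2}$$

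$$\sum_{k\in K}x_a^k=\sum_{q\in Q_a}q\,y_a^q,\quad a\in A, \tag{3}$$

$$\sum_{q\in Q_a}y_a^q\le 1,\quad a\in A, \tag{4}$$

with $x\ge0$ and $y$ binary. Setting $D_U=\sum_{i\in U}\sum_{k\in K}d_i^k$, we obtain from (2)-(3) the *cutset equations*

$$\sum_{a\in F_U}\sum_{q\in Q_a}q\,y_a^q-\sum_{a\in B_U}\sum_{q\in Q_a}q\,y_a^q=D_U,\quad U\subseteq N. \tag{5}$$

Let $CUT_P$ be the set of 0-1 solutions to (4)-(5), and let $H=conv(CUT_P)$. The strongest bounds in [8] are defined by imposing $y\in H$. That paper observes that the single-node equations already define $CUT_P$. Its explicit inequalities are obtained by rounding one equation at a time, and its implementation keeps only single-node cuts. Since taking convex hulls does not commute with intersection, we are led to ask: *on which networks can $H$ be recovered from single nodes, from single cuts, or from partitions with few parts?*

For a partition $\Pi$ of $N$, let $H(\Pi)$ be the convex hull of the 0-1 solutions to (4) and to the equations (5) for $U\in\Pi$. For $r\ge2$, let $H_r$ be the intersection of the sets $H(\Pi)$ over all partitions with at most $r$ parts. Thus, $H_2$ incorporates every inequality that is valid for a single cut, including the rounding inequalities of [8]. Let $H_{node}$ be the analogous intersection over single-node cuts. We have

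$$H\subseteq\dots\subseteq H_3\subseteq H_2\subseteq H_{node}.$$

We call a relaxation *$P$-exact* on $G$ if it equals $H$ for all capacities $u_a\le P$ and all integer supplies.

The closest earlier result is due to Angulo and Van Vyve [2], who obtain a tight pseudo-polynomial formulation for fixed-charge transportation problems on trees from single-node polytopes. Single-node flow patterns also underlie the algorithm of [12]. Discretized models are developed in [4, 9], and cutset and partition inequalities for network design in [1, 11]. Forbidden configurations are used in [5] for a different question, namely when the cut condition guarantees a feasible multiflow. To our knowledge, the networks on which the above relaxations are exact have not been characterized before.

Our results for nodes and cuts are collected in Table 1. A *doubled cycle* is a cycle on at least three nodes in which every edge is replaced by two parallel edges.

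| | $P=1$ | $P=2$ | any $P\ge3$ |
|---|---|---|---|
| $H_2$ | always | no subdivision of $K_4$ | no subdivision of $K_4$ or of a doubled cycle |
| $H_{node}$ | always | as for $H_2$, and no two node-disjoint cycles | as for $H_2$, and no two node-disjoint cycles |

Table 1: Necessary and sufficient conditions for $P$-exactness on a connected network

For partitions, we decompose $G$ into pieces and show that, for unrestricted capacities, the number of parts needed is exactly the number of nodes of the largest piece. The instances that prove necessity in this last result have exponentially large capacities.

Section 2 presents two basic tools. Section 3 treats partitions, and Section 4 treats cuts and nodes. Section 5 derives consequences for lower bounds, and Section 6 concludes.

Throughout, $G$ is connected, has at least two nodes and has no loops. Graph-theoretic terms refer to the underlying undirected multigraph, so two arcs with the same ends form a cycle. The *imbalance* of a vector $x\in\mathbb{R}^A$ at node $i$ is $\sum_{a\in F_i}x_a-\sum_{a\in B_i}x_a-D_i$. The imbalances always sum to zero. We say that $x$ is *balanced* at $U$ if its imbalances sum to zero over $U$. We use the theorem of Dirac [6] that every simple graph of minimum degree at least three contains a subdivision of $K_4$.

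## 2 Realizations and Subdivisions

### 2.1 Realizations

With $y_a^0=1-\sum_{q\in Q_a}y_a^q$, a nonnegative solution to (4) gives a probability distribution $y_a$ on $\{0,\dots,u_a\}$ for each arc. A *realization* of $y$ is a random vector $X$ in which each $X_a$ has distribution $y_a$. By definition, $y\in H(\Pi)$ if and only if some realization is balanced at every part of $\Pi$ with probability one. For a single cut, this is the notion of joint mixability [16]. Only the arcs between different parts matter, since the others can be drawn independently.

We use the following standard gluing property (see [15]).

**Proposition 1** *Let $X'$ and $X''$ be finitely supported random vectors indexed by arc sets with at most one common arc, on which their distributions agree. Then some random vector on the union has restrictions distributed as $X'$ and $X''$.*

**Proof:** Draw the common coordinate, if there is one. Then draw the other coordinates of $X'$ and of $X''$ independently from their conditional distributions. ■

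If $P=1$, a point of $H_{node}$ is a fractional flow with $0\le y_a^1\le1$. It belongs to $H$ by total unimodularity, which gives the first column of Table 1.

### 2.2 Subdivisions

The next result allows us to construct examples on small networks, oriented as we please.

**Proposition 2** *Let $J$ be a network with capacities at most $P$, and suppose that $G$ contains a subdivision of $J$. If $H_r\ne H$ for some supplies on $J$, then $H_r$ is not $P$-exact on $G$. The same holds for $H_{node}$.*

**Proof:** Identify the nodes of $J$ with the branch nodes of the subdivision. Let $R_e$ be the path that represents arc $e$ of $J$, traversed from the tail of $e$ to its head. Give all arcs of $G$ capacity $P$. For a vector $z$ on $J$, define $\phi(z)_a=z_e$ if $a$ is a forward arc of $R_e$, $\phi(z)_a=u_e-z_e$ if it is a backward arc, and $\phi(z)_a=0$ if it lies on no path.

Choose $D_i$ to be the net outflow of $\phi(0)$ at $i$, plus the supply of $i$ in $J$ if $i$ is a branch node. The vector $\phi(z)-\phi(0)$ sends $z_e$ units along each $R_e$. Hence $\phi(z)$ has the same imbalance as $z$ at branch nodes, and zero imbalance elsewhere.

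Let $y'\in H_r\setminus H$ on $J$. Let $y$ consist of the marginal distributions of $\phi(Z)$, where $Z$ realizes $y'$; they do not depend on the choice of $Z$.

1) A partition of $N$ induces a partition of the branch nodes with no more parts, so $y\in H_r$. A single-node cut induces a single-node cut or the trivial partition, so the same argument applies to $H_{node}$.

2) Suppose that a realization $X$ of $y$ is balanced at every node. It vanishes outside the paths, and balance at their inner nodes gives $X=\phi(Z)$ for some $Z$. Then $Z$ realizes $y'$ and is balanced at every node of $J$, a contradiction. ■

## 3 Partition Hulls

### 3.1 Decomposing the Network

A *split* is a partition $N=W_1\cup\{v\}\cup W_2$, with $W_1$ and $W_2$ non-empty, such that at most one arc joins $W_1$ to $W_2$. A network without a split is *irreducible*. Every two-node network is irreducible.

Given a split, let $G_1$ be obtained by shrinking $W_2\cup\{v\}$ to one node and deleting loops, and define $G_2$ symmetrically. The supply of a shrunk node is the sum of the supplies it contains. We decompose $G$ by repeating this operation, always choosing a split with no arc between $W_1$ and $W_2$ if the current network has a cut node. The irreducible networks obtained at the end are the *pieces*. Each piece arises from $G$ by shrinking the parts of some partition $\Pi_j$.

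**Proposition 3** *There are at most $|N|-1$ pieces, and $G$ contains a subdivision of each. For all capacities and supplies, $H=\bigcap_j H(\Pi_j)$.*

**Proof:** We use induction on $|N|$, the irreducible case being trivial. The count follows from $(|N(G_1)|-1)+(|N(G_2)|-1)=|N|-1$.

1) We show that $G$ contains a subdivision of $G_1$; the case of $G_2$ is symmetric. If no arc joins $W_1$ to $W_2$, then $G_1$ is a subgraph of $G$. Otherwise, let $e$ be the joining arc. By our rule, $G$ has no cut node, and since $|N|\ge3$, it has no bridge. Therefore, the end of $e$ in $W_2$ is connected to $v$ by a path inside $W_2\cup\{v\}$. Extending $e$ by this path gives the subdivision.

2) Let $y\in\bigcap_jH(\Pi_j)$. By induction, for $t=1,2$, the restriction of $y$ to the arcs of $G_t$ has a realization balanced at every node of $W_t$. The two arc sets cover $A$ and share at most one arc. Proposition 1 gives a realization balanced at all nodes except possibly $v$, and hence also at $v$. So $y\in H$. The reverse inclusion is immediate. ■

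### 3.2 Irreducible Networks

We now show that the decomposition cannot be improved. We use an inconsistent system of parity equations of the kind introduced by Tseitin [14]. Atserias and Kolaitis [3] use such systems to separate local from global consistency of marginals. Here, the system must be encoded by flow conservation on a prescribed network, and the distribution on each arc must not reveal where the system has been relaxed.

**Proposition 4** *Let $J$ be an irreducible network with $n\ge3$ nodes and arc set $E$. There are capacities below $2^{|E|^3}$ and supplies for which $H_{n-1}\neq H$.*

**Proof:** For each $g\in E$, the network $J-g$ is 2-connected. Indeed, a cut node of $J-g$ gives a split. If $J-g$ is disconnected, we obtain a split by taking $v$ from a side that has at least two nodes. It follows that any two arcs of $J-g$, and any two nodes, lie on a common cycle.

1) *Construction.* We create *labels* $\ell=0,1,2,\dots$, each consisting of a cycle $C_\ell$ and two of its arcs, called the *ends* of $\ell$. There are two kinds:

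- for each arc $g$ and each pair $e,f$ of other arcs, a label with ends $e,f$ whose cycle avoids $g$;
- for each pair of nodes $i,j$, a further label whose cycle contains $i$ and $j$, with one end on each of its two paths between $i$ and $j$.

There are at most $|E|^3$ labels. Fix a direction on each cycle. Let $V_g$ be the set of labels whose cycle contains $g$, and let $u_g=\sum_{\ell\in V_g}2^\ell$. For $z\in\{0,1\}^{V_g}$, define

$$\psi_g(z)=\sum_{\ell\in V_g:\ g\text{ forward on }C_\ell}2^\ell z_\ell+\sum_{\ell\in V_g:\ g\text{ backward on }C_\ell}2^\ell(1-z_\ell).$$

This map is injective. Let $D_i$ be the net outflow at $i$ of the vector $(\psi_g(0))_{g\in E}$. If each arc $g$ carries $\psi_g(z^g)$, the imbalance at node $i$ is

$$\sum_{\ell:\ i\in C_\ell}2^\ell\left(z_\ell^{\,out(\ell,i)}-z_\ell^{\,in(\ell,i)}\right), \tag{6}$$

where $out(\ell,i)$ and $in(\ell,i)$ are the arcs by which $C_\ell$ leaves and enters $i$. Considering the smallest label with a nonzero term, we see that (6) vanishes only if all its terms do.

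Set $\tau_g=1$ for one arc and $\tau_g=0$ for the others. We associate with arc $g$ the equation

$$\sum_{\ell:\ g\text{ is an end of }\ell}z_\ell\equiv\tau_g\pmod 2. \tag{7}$$

Its left-hand side is non-empty. Let $y_g$ be the distribution of $\psi_g(z)$ when $z$ is uniform among the solutions to (7) in $\{0,1\}^{V_g}$.

2) *We show that $y\notin H$.* Suppose that values $\psi_g(z^g)$ in the supports of the $y_g$ are balanced at every node. By (6), $z_\ell^g$ is the same for all arcs $g$ of $C_\ell$. Each label has two ends, so the sum of all equations (7) gives $0\equiv1$, a contradiction.

3) *We show that $y\in H_{n-1}$.* A partition with at most $n-1$ parts has two nodes $i,j$ in the same part. It suffices to find a realization balanced at every node other than $i$ and $j$.

Take the label of the second kind for $i,j$. Let $R',R''$ be the two paths of its cycle, containing its ends $e',e''$, respectively. Replace its unknown by two unknowns: $z'$, used by the arcs of $R'$, and $z''$, used by the arcs of $R''$. Every other label has one unknown, used by all arcs of its cycle. Consider the resulting system (7) over $GF(2)$.

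Fix an arc $g$. We claim that, for every non-empty $S\subseteq E\setminus\{g\}$, the sum of the equations of $S$ contains an unknown that $g$ does not use.

- If $S\ne E\setminus\{g\}$, choose $e\in S$ and $f\notin S\cup\{g\}$. The label of the first kind for $g,e,f$ provides this unknown.
- If $S=E\setminus\{g\}$, we may assume that $g\notin R'$, since the two paths are arc-disjoint. Then $e'\in S$. The unknown $z'$ occurs only in the equation of $e'$, and $g$ does not use it.

The equations other than that of $g$ are therefore linearly independent in the unknowns not used by $g$. So every assignment to the unknowns used by $g$ that satisfies its own equation extends to the same positive number of solutions of the system.

Choose a solution uniformly at random, and let $X_g$ be the image under $\psi_g$ of the unknowns used by $g$. We have just shown that $X$ realizes $y$. By (6), it is balanced at every node other than $i$ and $j$. ■

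Let $\kappa(G)$ be the largest number of nodes in a piece.

**Proposition 5** *For all capacities and supplies, $H_{\kappa(G)}=H$. If $2\le r<\kappa(G)$ and $P\ge2^{|A|^3}$, then $H_r$ is not $P$-exact. Moreover, $\kappa(G)$ is the largest number of nodes of an irreducible network of which $G$ contains a subdivision.*

**Proof:** The first assertion follows from Proposition 3. If $G$ contains a subdivision of an irreducible network with $n\ge3$ nodes, Propositions 2 and 4 show that $H_{n-1}$ is not $P$-exact. Hence $n\le\kappa(G)$. By Proposition 3, this applies to every piece with at least three nodes, which gives the other two assertions. ■

In particular, $\kappa(G)$ does not depend on the splits chosen. It is computable in polynomial time, since a split can be found by deleting one node and at most one arc and testing connectivity.

A 3-connected network has no split. Neither does a network without a cut node in which every arc has a reverse arc. On all such networks, $\kappa(G)=|N|$: for suitable data, the hulls of all proper aggregations of the nodes, taken together, fail to describe $H$.

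## 4 Cutset Hulls

For $r=2$, we can determine the role of the capacities completely.

### 4.1 Capacities of Three or More

**Proposition 6** *Every irreducible network $J$ with at least three nodes contains a subdivision of $K_4$ or of a doubled cycle.*

**Proof:** Suppose that $J$ contains no subdivision of $K_4$. By Dirac's theorem, and since $J$ has no cut node, some node $w$ has exactly two neighbors $i$ and $j$. At least two arcs join $w$ to $i$, since otherwise $W_1=\{w\}$ and $v=j$ define a split. The same holds for $j$.

The network $J-w$ contains two arc-disjoint paths between $i$ and $j$, since otherwise Menger's theorem gives a split with $v=w$. Choose such paths with the fewest arcs in total, and direct them from $i$ to $j$. Their union has no directed cycle, because deleting one would leave a flow of value two on fewer arcs. Thus, the paths visit their common nodes in the same order. Together with the four arcs at $w$, they form a subdivision of a doubled cycle. ■

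Our examples with small capacities all have the same form. Suppose that the total capacity at each node is even. Let $D_i$ be the net outflow of $u/2$ at $i$, and let $y_a$ be uniform on $\{0,u_a\}$. A realization can be written as $X_a=u_a(1+s_a)/2$, with $s_a=\pm1$. It is balanced at $U$ if and only if

$$\sum_{a\in F_U}u_as_a=\sum_{a\in B_U}u_as_a. \tag{8}$$

If the capacities in $\delta(U)$ can be divided into two groups of equal sum, then (8) has a solution. Multiplying it by a uniform random sign gives a realization balanced at $U$.

**Proposition 7** *If $G$ contains a subdivision of $K_4$, then $H_2$ is not 2-exact. If $G$ contains a subdivision of a doubled cycle, then $H_2$ is not 3-exact.*

**Proof:** By Proposition 2, it suffices to treat the two networks themselves.

1) In $K_4$, give capacity 1 to the arcs of a directed 4-cycle and capacity 2 to its diagonals. Every cut has capacities $(1,1,2)$, $(1,1,2,2)$ or $(1,1,1,1)$, so $y\in H_2$.

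Suppose that (8) holds at every node. The diagonals force the signs to alternate around the cycle. The cycle arcs then contribute the same amount at two opposite nodes. The diagonal between these nodes contributes opposite nonzero amounts, a contradiction. (This is the familiar fact that $K_4$ has no nowhere-zero 3-flow.)

2) In a doubled cycle, direct all arcs the same way around, and call each parallel pair a *link*. Give each link capacities $(1,1)$, $(2,2)$ or $(3,1)$, using all three types. Every cut consists of an even number of links. The capacities of any two links can be divided evenly: this is clear for equal types, and otherwise $1+2=1+2$, $1+1+1=3$ and $2+2=3+1$. Hence $y\in H_2$.

Balance at every node requires $(u_as_a+u_bs_b)/2$ to be the same for all links $\{a,b\}$. For the three types, this quantity lies in $\{0,\pm1\}$, $\{0,\pm2\}$ and $\{\pm1,\pm2\}$, respectively. These sets have no common element, so $y\notin H$. ■

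**Proposition 8** *For any $P\ge3$, $H_2$ is $P$-exact if and only if $G$ contains no subdivision of $K_4$ or of a doubled cycle. In that case, $|N|-1$ cuts, which depend only on $G$, suffice.*

**Proof:** Necessity is Proposition 7. If neither subdivision is present, Propositions 3 and 6 show that every piece has two nodes, and Proposition 3 then gives the result. ■

This class includes all series-parallel networks of maximum degree three. It is not closed under contraction. A ring with three doubled links and one single arc belongs to it, but contracting the single arc yields a doubled cycle.

### 4.2 Capacity Two

Doubled cycles cease to be obstructions when $P=2$. To prove this, we give an explicit description of $H$. Let

$$m_a=\sum_{q\in Q_a}q\,y_a^q,\qquad \omega_a=\sum_{q\in Q_a:\ q\text{ odd}}y_a^q.$$

The *parity inequalities* are

$$\sum_{a\in\delta(U)\setminus L}\omega_a+\sum_{a\in L}(1-\omega_a)\ge1,\quad U\subseteq N,\ L\subseteq\delta(U),\ D_U+|L|\text{ odd}. \tag{9}$$

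They are valid for $H_2$, because the arcs of $\delta(U)$ with odd flow cannot be exactly those of $L$. Given (5), the case $L=\emptyset$ is the rounding inequality of [8] with divisor 2. The other cases follow by first adding one to the flow on each arc of $L$.

Let $T$ be the set of nodes with $D_i$ odd. A *$T$-join* is an arc set whose nodes of odd degree are exactly those of $T$. We use the theorem of Edmonds and Johnson [7] (see also [13, Chapter 29]) that $\omega\in[0,1]^A$ satisfies (9) if and only if it is a convex combination of incidence vectors of $T$-joins.

For an integer $t$, let $\langle t\rangle\in\{0,1,2\}$ be its distance to the nearest multiple of 4. Circulations below may take negative values.

**Proposition 9** *Let $w$ be an integer circulation in a network, possibly disconnected or with loops, that contains no subdivision of $K_4$. Then there is an integer circulation $w'$ with $|w'_a|=\langle w_a\rangle$ for every arc $a$.*

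**Proof:** We use induction on the number of arcs. We may reverse any arc and negate its value. A loop can be removed and assigned its value directly.

Suppose that two arcs $a,b$ are parallel. Choose $\alpha\equiv w_a$ and $\beta\equiv w_b\pmod4$ with $|\alpha|=\langle w_a\rangle$ and $|\beta|=\langle w_b\rangle$. Since $2\equiv-2\pmod 4$, we can arrange that $|\alpha+\beta|\le2$. Then $|\alpha+\beta|=\langle w_a+w_b\rangle$. Merge the arcs into one arc of value $w_a+w_b$. Induction assigns it the value $\pm(\alpha+\beta)$, which we distribute as $\pm(\alpha,\beta)$.

Otherwise the network is simple, and Dirac's theorem gives a node of degree one or two. An arc at a node of degree one has value zero and can be deleted. Two arcs in series have the same value and can be replaced by one. Neither operation creates a subdivision of $K_4$. ■

The next result holds for arbitrary capacities. It involves functions that satisfy

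$$g(q+3)-g(q+2)\ge g(q+1)-g(q) \tag{10}$$

wherever all four terms are defined. Examples are convex functions, the staircase function $\lceil q/2\rceil$, and their nonnegative combinations.

**Proposition 10** *Suppose that $G$ contains no subdivision of $K_4$, and let $y\ge0$ satisfy (4), (5) and (9). Then there is $\hat y\in H$ with the same values of $m_a$ and $\omega_a$ such that*

$$\sum_{q=0}^{u_a}g(q)\,\hat y_a^q\le\sum_{q=0}^{u_a}g(q)\,y_a^q$$

*for every arc $a$ and every function $g$ on $\{0,\dots,u_a\}$ that satisfies (10).*

**Proof:** Call a finitely supported random vector $X\in\mathbb{Z}^A$ *admissible* if it is balanced at every node and if $E[X_a]=m_a$ and $\Pr[X_a\text{ odd}]=\omega_a$ for all $a$. We do not yet require $0\le X\le u$.

1) *An admissible vector exists.* Choose a random $T$-join whose incidence vector has mean $\omega$. The imbalances of this incidence vector are even, so they can be cancelled by adding even integers on a spanning tree. This gives a balanced vector $X^0$ with the required parities.

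By (5), $m-E[X^0]$ is a circulation. Write it as $\sum_C2\theta_C\chi_C$, where the $\chi_C$ are the signed incidence vectors of the fundamental cycles. Round each $\theta_C$ at random to a neighboring integer with mean $\theta_C$, and add the resulting even circulation to $X^0$. The result is admissible.

2) *We can restrict each coordinate to three consecutive values.* Fix a finite box containing the support of an admissible vector. Among the admissible distributions on this box, choose one that minimizes $E\|X\|_2^2$.

Suppose that two points $x,x'$ of its support differ by at least 3 on some arc. Apply Proposition 9 to $w=x-x'$, and set

$$\tilde x=\frac{x+x'+w'}{2},\qquad \tilde x'=\frac{x+x'-w'}{2}.$$

These vectors are integral and balanced at every node. They lie in the box, since $|w'_a|\le|w_a|$.

If $w_a$ is odd, exactly one of $\tilde x_a,\tilde x'_a$ is odd, as is the case for $x_a,x'_a$. If $w_a$ is even, then $w'_a\equiv w_a\pmod 4$, so all four numbers have the same parity. Moving a small equal probability from $x,x'$ to $\tilde x,\tilde x'$ therefore preserves admissibility. It decreases $E\|X\|_2^2$, because $\|w'\|_2<\|w\|_2$. This contradiction shows that each $X_a$ lies in some set $\{c-1,c,c+1\}$.

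3) *Comparison with $y$.* Let $Y$ have distribution $y_a$, and let $g$ satisfy (10) on all of $\mathbb{Z}$. Subtract from $g$ the linear combination of $1$, $q$ and the indicator of odd $q$ that agrees with $g$ at $c-1$, $c$ and $c+1$. The remainder $h$ satisfies (10) and vanishes at these three points.

By (10), the increments $h(q+1)-h(q)$ are nonnegative for $q\ge c-1$ and nonpositive for $q\le c$. Hence $h\ge0$, and $E[h(Y)]\ge0=E[h(X_a)]$. Since $X_a$ and $Y$ have the same mean and the same probability of being odd, we obtain $E[g(X_a)]\le E[g(Y)]$.

Taking for $g$ the distance to $[0,u_a]$ shows that $0\le X_a\le u_a$. So the marginal distributions of $X$ define a point $\hat y\in H$. Finally, a function that satisfies (10) on $\{0,\dots,u_a\}$ extends to one that satisfies it on $\mathbb{Z}$: repeat its first two and its last two increments periodically, or extend it linearly if $u_a=1$. ■

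**Proposition 11** *The relaxation $H_2$ is 2-exact if and only if $G$ contains no subdivision of $K_4$. In that case, for capacities at most two, $H$ is described by $y\ge0$, (4), (5) and (9).*

**Proof:** Necessity is Proposition 7. A distribution on $\{0,1,2\}$ is determined by $m_a$ and $\omega_a$, so Proposition 10 gives $\hat y=y$. All the listed constraints are valid for $H_2$. ■

### 4.3 Single-Node Cuts

**Proposition 12** *If $G$ has no two node-disjoint cycles, then $H_{node}=H_2$ for all capacities and supplies. Otherwise, $H_{node}\ne H_2$ for some supplies and some capacities at most two.*

**Proof:** 1) Suppose that there are no two node-disjoint cycles, and let $y\in H_{node}$. One side of any cut, say $U$, induces a forest. Order the nodes of $U$ so that each is joined to its predecessors by at most one arc. For each $i\in U$, take a realization on $\delta(\{i\})$ that is balanced at $i$, and glue these in order by Proposition 1. The result is balanced at every node of $U$, and hence at $U$.

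2) Otherwise, $G$ contains a subdivision of the network formed by two directed 2-cycles joined by an arc $e$. Use the construction of (8), with capacity 1 on the cycles and capacity 2 on $e$. Each node has capacities $(1,1)$ or $(1,1,2)$, so the point lies in $H_{node}$. Transfer it to $G$ as in Proposition 2.

Let $U$ be the node set of one of the two cycles in $G$. Exactly one arc of $\delta(U)$ has a non-constant distribution, so no realization is balanced at $U$. ■

Since $H\subseteq H_2\subseteq H_{node}$, this completes Table 1. In particular, single-node hulls suffice whenever one node meets all cycles, because neither $K_4$ nor a doubled cycle has such a node. This covers the setting of [2], namely a tree whose unused supplies and demands are routed through one extra node.

## 5 Consequences for Lower Bounds

For a polyhedron $R\supseteq H$, let $v(R)$ be the value of the linear programming relaxation of $BP$ with the added constraint $y\in R$. The value $v(H)$ is the bound $v(\overline{BP+})$ of [8]. With one commodity, it is the optimal value of the PMFI.

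**Proposition 13** *The following statements hold:*

*a) For fixed $\kappa(G)$, $H$ has an extended formulation of size polynomial in $|A|$ and $P=\max_a u_a$.*

*b) If $G$ contains no subdivision of $K_4$ and all costs satisfy (10) at the integer points, then adding (9) to the linear programming relaxation of $BP$ gives the bound $v(H)$, for any capacities and any number of commodities.*

*c) If $G$ has no directed cycle and $R\in\{H_{node},H_2,H_3,\dots\}$ is not $P$-exact, then some feasible single-commodity instance of the PMFI, with capacities at most $P$ and non-decreasing staircase costs, has $v(R)<v(H)$.*

**Proof:** a) We use the dynamic programming construction of [10]. For a partition $\Pi$, choose the arc values one at a time, recording as the state the net outflow accumulated by each part. There are at most $(2|A|P+1)^{|\Pi|}$ states per stage. The vectors balanced at all parts correspond to the paths from the zero state to the state $(D_U)_{U\in\Pi}$. Hence $H(\Pi)$ is a linear image of the unit flow polytope of an acyclic network. Now apply Proposition 3.

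b) Replacing $y$ by the point $\hat y$ of Proposition 10 preserves (3) and does not increase the cost.

c) Take $y\in R\setminus H$. Its mean values form a feasible fractional flow, so $H\ne\emptyset$. Some linear function $\sum_{a}\sum_{q\in Q_a}\gamma_a^qy_a^q$ is smaller at $y$ than at every point of $H$.

Number the nodes by a topological order $\pi$. For $a=(i,j)$, set $g_a(0)=0$ and $g_a(q)=\gamma_a^q+\lambda(\pi_j-\pi_i)q$ for $q\in Q_a$. By (5), the added terms sum to a constant on $R$. For large $\lambda$, each $g_a$ is increasing, and it defines a staircase cost with one step per integer. ■

Part a) also applies to the extended model $\overline{EP+}$ of [8], which uses the same polytope $H$. Its bound is therefore computable in time polynomial in the size of the discretized model whenever $\kappa(G)$ is bounded.

## 6 Conclusions

We have determined when the convex hull of the point-based cutset equations can be assembled from smaller hulls. For connected networks, our main results are the following:

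- Individual cuts suffice for unit capacities. For capacities at most two, they suffice exactly when there is no subdivision of $K_4$. For any larger bound, subdivisions of doubled cycles must also be absent.
- For any capacity bound of two or more, restricting to single-node cuts loses nothing exactly when there are no two node-disjoint cycles.
- For unrestricted capacities, partitions into at most $r$ parts suffice exactly when $r\ge\kappa(G)$.

Two questions remain open. For $r\ge3$, our instances have exponentially large capacities, and we do not know the least sufficient $r$ as a function of both $G$ and $P$. It would also be useful to quantify, theoretically and by experiment, the gap between $v(H_2)$ and $v(H)$ on networks where they can differ.
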